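# Hoeffding's Test: Detection Rates for Bounded Copula Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoeffding's rank test of 1948 eventually detects every dependent pair $(X,Y)$ that has a joint density. Its refinements by Blum, Kiefer and Rosenblatt, and by Bergsma, Dassios and Yanagimoto, also detect singular alternatives, and Even-Zohar (2020) computes them in $O(n\log n)$ time. We ask whether the refinements gain anything when a density does exist. Suppose that the copula density is at most $M$, and let $D$ and $R$ be the coefficients of Hoeffding and of Blum–Kiefer–Rosenblatt. For $M<2$ we prove that $D$ and $R$ agree up to factors depending on $M$. For $M\ge2$ we show that $D$ can be as small as a constant times $R^{6/5}$. This exponent is sharp, since $D\ge c_{M,\sigma}R^{6/5+\sigma}$ for every $\sigma>0$. Consequently, given $n$ samples, the refined tests detect all alternatives with $nR\to\infty$, while for each fixed $M\ge2$ the worst-case threshold of Hoeffding's test is $R=n^{-5/6+o(1)}$.

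## 1 OVERVIEW

Part 2 recalls the three tests and poses the question. Hoeffding (1948a) and Yanagimoto (1970) proved that $D>0$ under every dependent density. We ask how small $D$ can be for a given amount of dependence.

Part 3 constructs densities with values in $[0,2]$ for which $D=O(R^{6/5})$ and $R\to0$. The distributions that fool Hoeffding's test in Yanagimoto (1970) and Even-Zohar (2020) all have a singular part. Ours have none, and they slow the test down by a polynomial factor.

Part 4 gives the main theorem. No fixed bound on the copula density allows an exponent larger than $6/5$, and any bound below 2 forces the exponent 1. To our knowledge, these are the first quantitative forms of Hoeffding's theorem that assume only an upper bound on the copula density.

Part 5 translates these inequalities into detection rates and running times.

Part 6 discusses earlier comparisons of the tests, and the origins of the tools. The proofs are in §A, §B and §C.

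## 2 SETTING

### 2.1 Three Coefficients

Let $X$ and $Y$ have a joint distribution function $F$ with continuous marginals $F_X$ and $F_Y$. Write $u=F-F_XF_Y$. The coefficients of Hoeffding (1948a), Blum et al. (1961) and Yanagimoto (1970) are
$$D=\int u^2\,dF,\qquad R=\iint u^2\,dF_X\,dF_Y,\qquad T=D+2R .$$
The sign covariance of Bergsma and Dassios (2014) is $\tau^\star=12T$.

All three depend only on the copula, so we take both marginals to be uniform on $[0,1]$. For $M\ge1$, let $\mathcal F_M$ be the class of copulas that have a density $f\le M$. In the original variables, this says that the joint law is at most $M$ times the product of its marginals. In this class
$$u(x,y)=F(x,y)-xy,\qquad D=\iint u^2f\,dx\,dy,\qquad R=\iint u^2\,dx\,dy .$$
Thus $R$ is the squared $L^2$ distance of the copula from independence.

### 2.2 Three Tests

We use the following facts, which are surveyed in Even-Zohar (2020, §§3, 5, 6).

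Given $n$ independent samples, the estimators $D_n$ and $R_n$ are U-statistics whose kernels depend only on the rank pattern of five points. They are unbiased under every distribution with continuous marginals. The estimator of $T$ is $T_n=D_n+2R_n$.

Under independence, each of $nD_n$, $nR_n$ and $nT_n/3$ converges in law to
$$\sum_{j,k\ge1}\frac{Z_{jk}^2-1}{\pi^4j^2k^2},$$
where the $Z_{jk}$ are independent standard gaussians. The corresponding test of level $\alpha$ rejects when its statistic exceeds the upper $\alpha$-quantile of this continuous law.

### 2.3 The Question

All three statistics take $O(n\log n)$ time, by Even-Zohar and Leng (2021) and Even-Zohar (2020). In the largest experiments of the latter paper, $D_n$ is nevertheless about ten times faster than the other two. A user who knows that the data have a bounded copula density might therefore keep the original test, since it is consistent there. *How many more samples can that choice cost?*

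The inequality $D\le MR$ is immediate, and so is $D\ge(\inf f)\,R$. The issue is whether a bounded density can avoid the places where $u$ is large, even though $u$ is obtained by integrating $f-1$.

## 3 SLOWING HOEFFDING

**(I)** Some restriction on the density is needed. Take Yanagimoto's copula, which has $D=0<R$, and spread its mass uniformly within each cell of a fine grid. The resulting copulas have densities, and they converge uniformly to the original one as the grid is refined. Hence $D\to0$ while $R$ stays bounded away from zero.

**(II)** Our main example starts from a fine checkerboard, with density 2 on the black cells and 0 on the white ones. If $p=\pm1$ is the corresponding square wave, then $p(x)-p(y)$ vanishes on every black cell. A slowly varying multiple of this function can therefore be added to $u$ almost unnoticed by $D$. Its mixed derivative is also small, once the jumps of $p$ are replaced by ramps.

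Let $N\ge4$ be even, and let $\Delta=N^{-5/3}$. For $x\in[\frac jN,\frac{j+1}N]$ put
$$p(x)=(-1)^j\min\Big\{1,\ \frac{\operatorname{dist}(x,\mathbb Z/N)}{\Delta}\Big\}.$$
A point is on a *plateau* if $|p|=1$, and on a *ramp* otherwise. Let
$$q(x)=\int_0^x p(t)\,\mathbf 1_{\{|p(t)|=1\}}\,dt,\qquad b(x,y)=x(1-x)\,y(1-y),$$
and define
$$F_N(x,y)\;=\;xy\;+\;\Delta\,b(x,y)\big(p(x)-p(y)\big)\;+\;(1-2\Delta)\,q(x)\,q(y).\tag{$\star$}$$

**Proposition 3.1.** *The function $F_N$ is a copula in $\mathcal F_2$. It satisfies*
$$D\le3N^{-4},\qquad R=\big(\tfrac1{450}+o(1)\big)N^{-10/3}\quad\text{as }N\to\infty .$$
*In particular, $D=O(R^{6/5})$.*

See §A for the proof. The exponent comes from balancing two costs. The checkerboard contributes order $N^{-4}$ to $D$, and the ramps contribute order $N\Delta^3$. These agree at $\Delta=N^{-5/3}$, whereas $R$ has order $\Delta^2$.

**(III)** For $1<M<2$, mix $F_N$ with the independent copula, giving $F_N$ the weight $M-1$. The mixture lies in $\mathcal F_M$. Its function $u$ is a multiple of the previous one, and its density is $2-M+(M-1)f$. By Proposition 3.1, its ratio $D/R$ tends to $2-M$.

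## 4 COMPARING THE COEFFICIENTS

One might expect that taller densities, more colors, or checkerboards at many scales would improve on $(\star)$. They do not change the exponent. Moreover, the value 2 in that example is an exact threshold.

**Theorem 4.1.** *Let $F\in\mathcal F_M$.*

*(i) If $M<2$, then $D\ge c_M\,R$.*

*(ii) For every $M$ and every $\sigma>0$, we have $D\ge c_{M,\sigma}\,R^{6/5+\sigma}$.*

*The constants are positive and depend only on their subscripts.*

The proof occupies §B. We add three remarks.

1. By Proposition 3.1, the exponent $6/5$ cannot be lowered for any $M\ge2$. We have not determined whether (ii) holds with $\sigma=0$.

2. By example (III), $c_M\le2-M$ for $1<M<2$.

3. Lemma B.4 also gives $D\ge c_{M,\sigma}K^{3+\sigma}$ on $\mathcal F_M$, where $K=\max|u|$ is the Kolmogorov distance from independence. For $M>1$ the exponent 3 is sharp, for $R$ as well as for $D$. Indeed, raising and lowering the uniform density by a fixed amount on alternate quarters of a small square gives $D,R=O(K^3)$.

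## 5 DETECTION RATES

We now let the alternative vary with the sample size.

**Theorem 5.1.** *Fix $M\ge1$ and a level $\alpha\in(0,1)$. For each $n$, draw $n$ independent samples from a copula $F^{(n)}\in\mathcal F_M$ with coefficient $R^{(n)}$.*

*(i) If $nR^{(n)}\to\infty$, then the tests based on $R_n$ and $T_n$ have power tending to 1. If also $M<2$, then so does Hoeffding's test.*

*(ii) If $R^{(n)}\ge n^{-5/6+\sigma}$ for a fixed $\sigma>0$, then Hoeffding's test has power tending to 1.*

*(iii) For every positive sequence $r_n=o(n^{-5/6})$, there are $F^{(n)}\in\mathcal F_2$, with $R^{(n)}\ge r_n$ for large $n$, under which $nD_n$ converges to its null limit law. The power of Hoeffding's test then tends to $\alpha$.*

This is proved in §C, and summarized in Table 1.

**Table 1: Worst-Case Detection Threshold for $R$ over $\mathcal F_M$**

| Density bound | Hoeffding | Refined ($R_n$) | Tau-Star ($T_n$) |
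|---|---|---|---|
| $1<M<2$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| $2\le M<\infty$ | $n^{-5/6+o(1)}$ | $n^{-1}$ | $n^{-1}$ |

No test improves on the rate $n^{-1}$. The density $1+\theta(1-2x)(1-2y)$ has $R=\theta^2/900$. The chi-square divergence of $n$ samples from the null is $(1+\theta^2/9)^n-1$, which tends to zero if $nR\to0$.

There is also a computational consequence. For fixed $M\ge2$, detecting dependence of size $R$ by Hoeffding's test takes time $R^{-6/5+o(1)}$ in the worst case. A refined test takes time of order $R^{-2}$ with the quadratic algorithm of Heller and Heller (2016), and $R^{-1+o(1)}$ with the algorithm of Even-Zohar (2020). The near linear algorithm thus reverses the order of the two tests.

These conclusions are asymptotic. We have not optimized the constants, and the gap in example $(\star)$ shows only at very large sample sizes.

## 6 RELATED RESULTS

The three tests have been compared before, mostly at a fixed alternative or along a fixed family.

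- Hoeffding (1948a) proved consistency for continuous densities, and Yanagimoto (1970) extended it to all densities. Yanagimoto also gave the first dependent example with continuous marginals and $D=0$. The further examples in Even-Zohar (2020, §4) prompted our question.

- Mudholkar and Wilding (2003) compared the tests of Hoeffding and of Blum, Kiefer and Rosenblatt numerically.

- Dhar et al. (2016) studied $\tau^\star$ under contiguous alternatives. Shi et al. (2022) proved that $D$, $R$ and $\tau^\star$ are all rate-optimal along rotation and mixture families. Drton et al. (2020) proved rate optimality of their maxima against sparse Gaussian copulas. Baringhaus and Grübel (2026) studied local efficiencies of pattern-based tests. Theorem 5.1 shows that the rate optimality of $D$ is uniform over $\mathcal F_M$ exactly when $M<2$.

- Inequalities between $\tau^\star$ and $R$ for laws with ties appear in Grünewald and Huang (2026) and Bergsma and Dassios (2026). They bound $\tau^\star$ from below, whereas we bound $D$.

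- Berrett et al. (2021) found minimax rates when the separation is measured between densities, under smoothness assumptions. We measure it between distribution functions and assume no smoothness.

Our proofs borrow several classical ideas. Lemma B.1 starts from the four-cycle count of Kővári et al. (1954). Lemma B.2 adapts the majority argument behind the John–Strömberg theorem (Strömberg, 1979). The summation over rectangle shapes in Lemma B.3 is a Littlewood–Paley estimate, in the spirit of Roth (1954). The balance of bulk and interface costs in $(\star)$ is familiar from the study of microstructure, as in Kohn and Müller (1994).

## A PROOF OF PROPOSITION 3.1

Write $u=u_1+u_2$ for the last two terms of $(\star)$. We have $0\le q\le1/N$, and $q(0)=q(1)=0$ because $N$ is even. So $u$ vanishes on the boundary of the unit square. It is a sum of products of Lipschitz functions of one variable, and hence it is the double integral of its mixed derivative. Therefore $F_N$ has uniform marginals and the density
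$$f=1+\Delta\,b_{xy}\big(p(x)-p(y)\big)+\Delta\,b_y\,p'(x)-\Delta\,b_x\,p'(y)+(1-2\Delta)\,q'(x)q'(y).$$
Here $|b_{xy}|\le1$, $|b_x|,|b_y|\le\frac14$ and $|p'|\le1/\Delta$. Up to a null set there are three cases.

- If $x$ and $y$ are on plateaus of equal sign, then $f=2-2\Delta$ and $u_1=0$.
- If they are on plateaus of opposite signs, then $f=2\Delta\pm2\Delta b_{xy}\in[0,4\Delta]$.
- If either is on a ramp, then $q'(x)q'(y)=0$, and $|f-1|\le2\Delta+\frac12\le1$.

Thus $F_N\in\mathcal F_2$.

The ramps have total length $2N\Delta$. Since the marginals are uniform, the event $u_1\ne0$ has probability at most $4\Delta+4N\Delta\le8N\Delta$. Using $|u_1|\le\Delta/8$, $|u_2|\le N^{-2}$ and $N\Delta^3=N^{-4}$, we get
$$D\le2\iint u_1^2f+2\iint u_2^2f\le\tfrac14N\Delta^3+2N^{-4}\le3N^{-4}.$$

As $N\to\infty$, we have $p^2\to1$ in $L^1$, and $p\to0$ weakly in $L^2$. Hence
$$\Delta^{-2}\iint u_1^2\;\longrightarrow\;2\iint b^2=\tfrac1{450}.$$
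Since $|u_2|\le N^{-2}=o(\Delta)$, the formula for $R$ follows. ∎

## B PROOF OF THEOREM 4.1

Extend $u$ by 0 and $f$ by 1 outside the unit square, and let $\mu=f\,dx\,dy$ on $\mathbb R^2$. The function $u$ is continuous, $|u|\le\frac14$, and $u_{xy}=f-1$ on the whole plane. All rectangles are axis-parallel, and $|\cdot|$ denotes length or area. The *excess* of $Q=[x_0,x_1]\times[y_0,y_1]$ is
$$\operatorname{ex}(Q)=\mu(Q)-|Q|=u(x_1,y_1)-u(x_0,y_1)-u(x_1,y_0)+u(x_0,y_0).\tag{1}$$
It is additive, and $|\operatorname{ex}(Q)|\le M|Q|$.

Let $E_t=\{|u|>t\}$, so that
$$R=\int_0^\infty2t\,|E_t|\,dt,\qquad D=\int_0^\infty2t\,\mu(E_t)\,dt.\tag{2}$$
We write $\mu_\varepsilon(A)=\mu(A\setminus E_\varepsilon)$ for the mass that sits where Hoeffding's integrand is at most $\varepsilon^2$.

Let $\mathcal Mg(z)$ be the supremum of the averages of $|g|$ over open rectangles containing $z$. The strong maximal theorem (Jessen et al., 1935) gives $\|\mathcal Mg\|_2\le C\|g\|_2$ with an absolute constant. Hence
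$$|\{\mathcal Mg\ge t\}|\le Ct^{-2}\|g\|_2^2.\tag{3}$$
Constants $c,C>0$ may change from line to line. They may depend on $M$, and on other parameters where indicated, but never on $F$.

The proof uses four lemmas. The first says that $\mu_\varepsilon$ cannot have density much above 1 on rectangles of area much larger than $\varepsilon$. The second bounds $R$ using the rectangles where $|u|$ is mostly large. The third bounds the area of the *holes*, where the density of $\mu_\varepsilon$ is noticeably below 1. These three give part (i). For part (ii), the fourth lemma shows that no ramp is much cheaper than those of $(\star)$.

**Lemma B.1.** *There are $\gamma\in(0,\frac12)$ and $C_1$, depending only on $M$, such that for every rectangle $Q$ and every $\varepsilon>0$,*
$$\mu_\varepsilon(Q)\le|Q|\Big(1+C_1\big(\varepsilon/|Q|\big)^\gamma\Big).$$

*Proof.* Call a rectangle $P$ *overfull* if $\mu_\varepsilon(P)>|P|$. In that case $G=\{|u|\le\varepsilon\}$ covers more than a fraction $1/M$ of $P$.

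Choose $x,x'$ and $y,y'$ independently and uniformly from the two sides of $P$. By two applications of Cauchy–Schwarz, all four points of $\{x,x'\}\times\{y,y'\}$ lie in $G$ with probability at least $M^{-4}$. Let $\kappa=M^{-4}/8$. The probability that $|x-x'|$ or $|y-y'|$ is less than $\kappa$ times the corresponding side is at most $4\kappa<M^{-4}$.

So $P$ contains a rectangle $P'$ with corners in $G$ and $|P'|\ge\kappa^2|P|$. By (1), $\mu_\varepsilon(P')-|P'|\le4\varepsilon$. The rest of $P$ splits into at most four rectangles.

Start from $Q$ and proceed in rounds. In each round, discard the current rectangles that are not overfull. From each of the others remove $P'$ and split the rest. After $k$ rounds at most $4^k/3$ rectangles $P'$ have been removed, and the current rectangles have total area at most $(1-\kappa^2)^k|Q|$. By additivity,
$$\mu_\varepsilon(Q)-|Q|\le2\cdot4^k\varepsilon+M(1-\kappa^2)^k|Q|.$$

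Let $\delta=\varepsilon/|Q|$, and define $\gamma$ by $16^{-\gamma}=1-\kappa^2$. If $\delta\le1$, take the largest $k$ with $16^k\le1/\delta$. The right side is then at most $(2\delta^{1/2}+2M\delta^\gamma)|Q|$. If $\delta>1$, the claim follows from $f\le M$. ∎

For $a>0$, let $B(a)$ be the union of all open rectangles of area $a$ that are at least half covered by $E_a$.

**Lemma B.2.** *If $\omega$ is measurable and $|B(a)|\le\omega(a)$ for all $a>0$, then*
$$R\le C\int_0^\infty a\,\omega(a)\,da.$$

*Proof.* Fix $t>0$ and $x$. Put $a=\delta t$, where $\delta=1/(100(M+2))$, and let
$$O=\{y:|u(x,y)|>t\},\qquad\Gamma=\{y:0.99\,t\le|u(x,y)|\le1.01\,t\}.$$
Let $y\in O$ with $(x,y)\notin B(a)$. Since $O$ is open and bounded, some open interval $J$ centered at $y$ is exactly half covered by $O$.

Let $I$ be the open interval centered at $x$ with $|I||J|=a$. Less than half of $I\times J$ lies in $E_a$. So for some $x'\in I$, the set
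$$Z=\{y'\in J:|u(x',y')|\le a\}$$
covers more than half of $J$.

By (1), any two values of $u(x,\cdot)$ on $Z$ differ by at most $2a+Ma=t/100$. Also, $Z$ meets both $O$ and its complement. Therefore $Z\subseteq\Gamma$, and $J$ is more than half covered by $\Gamma$.

By the Vitali covering lemma, the union of all such intervals $J$ has length at most $6|\Gamma|$. Integration over $x$ gives
$$|E_t|\le\omega(\delta t)+6\,\big|\{0.99\,t\le|u|\le1.01\,t\}\big|.$$
Multiply by $2t$ and integrate over $t$. By (2),
$$R\le\int_0^\infty2t\,\omega(\delta t)\,dt+6\big(0.99^{-2}-1.01^{-2}\big)R .$$
The last coefficient is less than $\frac12$, and the lemma follows. ∎

Fix $\eta\in(0,1)$. Let $H(a,\varepsilon)$ be the union of all open rectangles $W$ with
$$|W|\ge a\qquad\text{and}\qquad\mu_\varepsilon(W)\le(1-\eta)|W|.$$
These are the holes. By Lemma B.1, the measure $\mu_\varepsilon$ cannot make up for a hole nearby. Hence either $E_\varepsilon$ carries mass near the hole, or the deficit remains visible at a much larger scale, where it contributes much more to $R$.

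**Lemma B.3.** *For every $\Lambda\ge1$ there is a nonincreasing function $h\ge0$ with $\int_0^\infty a\,h(a)\,da\le CR/\Lambda$, such that*
$$|H(a,\varepsilon)|\le h(a)+C\Lambda^2\mu(E_\varepsilon)\qquad\text{whenever }\ \varepsilon\le c\,\Lambda^{-1/\gamma}a .$$
*The constants $c$ and $C$ depend only on $M$ and $\eta$.*

*Proof.* Let $\psi(x)=\max(0,1-|x|)$ and $\psi_r(x)=\psi(x/r)/r$. The scales $r$ and $s$ range over all integer powers of 2. Let $\mathsf A_{r,s}$ be convolution with $\psi_r(x)\psi_s(y)$, and let $\mathsf A'_r$ be convolution in $x$ alone with $\psi_{\Lambda r}$. Put
$$v_{r,s}=\big\|\mathsf A'_r\mathsf A_{r,s}(f-1)\big\|_2^2 .$$
We have $0\le\hat\psi(\xi)\le\min(1,4/\xi^2)$. So the sum of $\xi^2\hat\psi(\xi)^2$ over any geometric progression of ratio 2 is bounded by an absolute constant. Since $f-1=u_{xy}$, Plancherel's theorem gives
$$\sum_{r,s}(\Lambda rs)^2\,v_{r,s}\le CR.\tag{4}$$

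Fix $a$ and $\varepsilon$. Write $f=f_0+g$ with $g=f\mathbf 1_{E_\varepsilon}$, so that $f_0$ is the density of $\mu_\varepsilon$. Set
$$c_1=\frac{\eta}{16M},\qquad c_2=\frac{c_1^2}{4},\qquad\theta=\frac{\eta c_1}{64\Lambda},$$
$$\Omega_{r,s}=\{\mathsf A_{r,s}f_0\le1-\eta/4\},\qquad\Omega=\bigcup_{rs\ge c_2a}\Omega_{r,s},\qquad V=\{\mathcal Mg>\theta/8\}.$$
By (3) and $g\le M$,
$$|V|\le C\Lambda^2\mu(E_\varepsilon).\tag{5}$$

*Step 1: the holes are controlled by $\Omega$.* Let $W$ be a hole with sides $\ell_1$ and $\ell_2$. Choose $r\in(c_1\ell_1/2,\,c_1\ell_1]$ and $s\in(c_1\ell_2/2,\,c_1\ell_2]$. Then $rs\ge c_2a$.

Enlarging $W$ by $r$ on the left and right, and by $s$ above and below, adds area at most $8c_1|W|$. Hence
$$\int_W\mathsf A_{r,s}f_0\le\mu_\varepsilon(W)+8c_1M|W|\le(1-\eta/2)|W|.$$
The integrand is nonnegative, so $\Omega_{r,s}$ covers at least a fraction $\eta/4$ of $W$. Thus $W\subseteq\{\mathcal M\mathbf 1_\Omega\ge\eta/4\}$, and (3) gives
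$$|H(a,\varepsilon)|\le C|\Omega|.\tag{6}$$

*Step 2: the size of $\Omega_{r,s}$.* Fix $r,s$ with $rs\ge c_2a$, and drop them from the notation for the operators. The operator $\mathsf A$ is a mixture of averages over $r\times s$ rectangles. By Lemma B.1,
$$\mathsf Af_0\le1+C_1\big(\varepsilon/(c_2a)\big)^\gamma\le1+\theta,$$
provided that the constant $c$ in the statement is small enough. So $w=1+\theta-\mathsf Af_0$ is nonnegative everywhere. It also satisfies $|\partial_xw|\le2M/r$.

Let $z\in\Omega_{r,s}\setminus V$, and let $z'$ be a point at the same height within distance $\Lambda r/2$ of $z$. Since $w(z)\ge\eta/4$, we have $w\ge\eta/8$ on the horizontal segment of length $2c_1r$ centered at $z$. On this segment the kernel of $\mathsf A'$, centered at $z'$, is at least $1/(4\Lambda r)$. Hence
$$\mathsf A'w(z')\ge\frac{\eta c_1}{16\Lambda}=4\theta .$$

The kernel of $\mathsf A'\mathsf A$ is at most $1/(\Lambda rs)$. When centered at $z'$, it vanishes outside a $4\Lambda r\times2s$ rectangle that contains $z$. So $\mathsf A'\mathsf Ag(z')\le8\,\mathcal Mg(z)\le\theta$. At the point $z'$ we obtain
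$$\mathsf A'\mathsf A(1-f)=\mathsf A'w-\theta-\mathsf A'\mathsf Ag\ \ge\ \tfrac12\mathsf A'w,$$
and therefore $\big(\mathsf A'\mathsf A(f-1)\big)^2\ge\theta\,\mathsf A'w$ there.

Let $\Omega'$ be the set of all such points $z'$. On $\Omega_{r,s}\setminus V$ we have $\mathsf A'\mathbf 1_{\Omega'}\ge\int_{-1/2}^{1/2}\psi=\frac34$. Since $w\ge0$,
$$v_{r,s}\ \ge\ \theta\int_{\Omega'}\mathsf A'w\ =\ \theta\int w\cdot\mathsf A'\mathbf 1_{\Omega'}\ \ge\ \theta\cdot\frac\eta4\cdot\frac34\,|\Omega_{r,s}\setminus V|.$$
That is, $|\Omega_{r,s}\setminus V|\le C\Lambda\,v_{r,s}$.

*Step 3: summation.* By (5), (6) and Step 2, the claimed bound holds with
$$h(a)=C\Lambda\sum_{rs\ge c_2a}v_{r,s}.$$
This function does not depend on $\varepsilon$. By (4),
$$\int_0^\infty a\,h(a)\,da\le C\Lambda\sum_{r,s}(rs)^2v_{r,s}\le CR/\Lambda.\qquad∎$$

**Proof of Theorem 4.1(i).** Let $M<2$ and $\eta=1-M/2$. If a rectangle $W$ is at least half covered by $E_a$, and $\varepsilon\le a$, then
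$$\mu_\varepsilon(W)\le M\,|W\setminus E_a|\le(1-\eta)|W|.$$
Hence $B(a)\subseteq H(a,\varepsilon)$.

Take $\varepsilon=\lambda a$, where $\lambda=\min(\frac12,c\Lambda^{-1/\gamma})$. Lemmas B.2 and B.3, together with (2), give
$$R\le\frac{CR}{\Lambda}+C\Lambda^2\int_0^\infty a\,\mu(E_{\lambda a})\,da\le\frac{CR}{\Lambda}+\frac{C\Lambda^2}{\lambda^2}\,D .$$
Choosing $\Lambda$ large in terms of $M$ makes the first term at most $R/2$. ∎

For $M\ge2$, a rectangle that is half covered by $E_a$ need not be a hole, as $(\star)$ shows. We will see that this requires rapid oscillation of $u$. The next lemma bounds the cost of each oscillation.

**Lemma B.4.** *Let $\sigma>0$. Suppose that a closed vertical strip $S$ contains two points of equal height at which the values of $u$ differ by at least $K>0$. Then*
$$\int_Su^2\,d\mu\ge c_{M,\sigma}K^{3+\sigma}.$$
*The same holds with the two coordinates exchanged.*

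*Proof.* We may assume that $\sigma<1$ and that $S=I_0\times\mathbb R$ with $I_0\subseteq[0,1]$. Since $K\le\frac12$, and the hypothesis persists when $K$ is decreased, we may also assume that $K$ is sufficiently small in terms of $M$ and $\sigma$. Put
$$\varepsilon=K^{1+\sigma/3},\qquad\beta=\sigma\gamma/36 .$$
It suffices to prove that $\mu(S\cap E_\varepsilon)>\varepsilon$. Suppose instead that
$$\mu(S\cap E_\varepsilon)\le\varepsilon.\tag{7}$$

*Step 1: an extremal rectangle.* Choose $Q=I\times J\subseteq I_0\times[0,1]$ to maximize
$$\frac{\operatorname{ex}(I\times J)}{|I|^\beta\,|J|^{\beta^2}}.$$
The maximum $\Phi$ is attained, because this ratio extends continuously by zero to degenerate rectangles. Write $e=\operatorname{ex}(Q)$.

The rectangles $[x,x']\times[0,y]$ and $[x,x']\times[y,1]$ have the excesses $\pm(u(x',y)-u(x,y))$. Therefore
$$|u(x',y)-u(x,y)|\le\Phi\,|x'-x|^\beta\qquad\text{for all }x,x'\in I_0\text{ and all }y.\tag{8}$$
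In particular $\Phi\ge K$, and so $e\ge K|Q|^\beta\ge K(e/M)^\beta$. For small $K$ this yields $e\ge K^{1+2\beta}$, and hence $\varepsilon/e\le K^{\sigma/6}$.

Now apply (7), Lemma B.1, and the bound $|Q|\ge e/M$:
$$\frac e{|Q|}\le\frac{\varepsilon}{|Q|}+C_1\Big(\frac{\varepsilon}{|Q|}\Big)^\gamma\le CK^{6\beta}\le K^{4\beta}.\tag{9}$$
In particular $|J|\ge|Q|\ge e\ge K^2$.

By maximality, a rectangle $P\subseteq Q$ of height $t|J|$ has $\operatorname{ex}(P)\le t^{\beta^2}e\le e$. Since $Q\setminus P$ splits into at most four rectangles, we also have
$$\operatorname{ex}(P)\ge-3e\qquad\text{for every rectangle }P\subseteq Q.\tag{10}$$

*Step 2: a band on which $u$ is nearly additive.* Let $k=\lceil2M\rceil$ and $\delta=1/(20k)$. Choose an integer $L$, depending only on $M$ and $\sigma$, with $L^{-\beta^2}\le\delta$. Cut $J$ into $L$ equal parts.

Write $I=[x_-,x_+]$ and $d(y)=u(x_+,y)-u(x_-,y)$. The increment of $d$ over a part $J'$ is $\operatorname{ex}(I\times J')$, and these increments sum to $e>0$. So at least one of the following cases applies.

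- If $d\ge e/2$ at the top of $J$, let $J'$ be the highest part with a nonnegative increment, and let $y^*$ be its upper endpoint.
- If $d\le-e/2$ at the bottom of $J$, let $J'$ be the lowest such part, and let $y^*$ be its lower endpoint.

In both cases $|d(y^*)|\ge e/2$ and $\operatorname{ex}(I\times J')\ge0$. Every rectangle inside $I\times J'$ has excess at most $\delta e$. Passing again to complements, we find
$$|\operatorname{ex}(P)|\le4\delta e\qquad\text{for every rectangle }P\subseteq I\times J'.\tag{11}$$

*Step 3: too many levels.* By the intermediate value theorem, there are $x_1,\dots,x_k\in I$ such that the values $u(x_i,y^*)$ differ pairwise by at least $e/(2k)=10\,\delta e$.

Let $I_i\subseteq I$ be a closed interval of length $K^{3\beta}|I|$ that contains $x_i$. For $x\in I_i$, (8) gives
$$|u(x,y^*)-u(x_i,y^*)|\le e\,|J|^{-\beta^2}K^{3\beta^2}\le e\,K^{\beta^2}\le\delta e .$$
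Define
$$Z_i=\{y\in J':\ |u(x,y)|\le\varepsilon\text{ for some }x\in I_i\}.$$
These closed sets are pairwise disjoint. Indeed, suppose that $y\in Z_i\cap Z_j$ with $i\ne j$, as witnessed by $x\in I_i$ and $x'\in I_j$. By (1), the rectangle with opposite corners $(x,y^*)$ and $(x',y)$ has excess of absolute value at least $8\delta e-2\varepsilon\ge6\delta e$. This contradicts (11).

Hence $|Z_i|\le|J'|/k$ for some $i$. For $P=I_i\times J'$, (7) then gives
$$\mu(P)\le\varepsilon+M|P|/k\le e+|P|/2 .$$
Together with (10), this implies $|P|\le8e$. But by (9),
$$|P|=K^{3\beta}|Q|/L\ge K^{-\beta}e/L,$$
which exceeds $8e$ for small $K$. So (7) is false. ∎

**Proof of Theorem 4.1(ii).** Take $\eta=1/100$ in Lemma B.3, and again let $\lambda=\min(\frac12,c\Lambda^{-1/\gamma})$. The set $B(a)$ is empty for $a\ge\frac14$, so let $a<\frac14$ and put
$$\varepsilon=\lambda\,a^{6/5}.$$
Tile the plane by closed squares of side $\rho=C_2a^{3/5}$. By Lemma B.1, we can choose $C_2$, depending only on $M$, so that every square $P$ has
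$$\mu_\varepsilon(P)\le1.01\,|P|.\tag{12}$$

Call a column of squares *rough* if it contains two points of equal height at which the values of $u$ differ by at least $a/4$. Define rough rows symmetrically. By Lemma B.4, there are at most $C_\sigma Da^{-3-\sigma}$ rough rows and columns. Let $U$ be the part of the unit square that they cover. Then
$$|U|\le C_\sigma D\,a^{-12/5-\sigma}.\tag{13}$$
If a square contains a point of $E_a\setminus U$, then $|u|>a/2\ge\varepsilon$ throughout that square. Its $\mu_\varepsilon$-mass is then zero, and we call it *empty*.

We claim that
$$B(a)\subseteq H(a,\varepsilon)\cup\{\mathcal M\mathbf 1_U\ge\tfrac14\}.\tag{14}$$
Let $W$ be an open $\ell_1\times\ell_2$ rectangle of area $a$ that is at least half covered by $E_a$. If $U$ covers a quarter of $W$, then $W$ lies in the second set. Otherwise $E_a\setminus U$ covers at least a quarter of $W$.

In the latter case, let $W'$ be the rectangle formed by the squares that meet $W$. Each of them meets $W$ in area at most $\nu=\min(\ell_1,\rho)\min(\ell_2,\rho)$, so at least $a/(4\nu)$ of them are empty. Their total number is at most
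$$(\ell_1/\rho+2)(\ell_2/\rho+2)\le9a/\nu .$$
Thus a fraction at least $1/36$ of the squares of $W'$ are empty. By (12),
$$\mu_\varepsilon(W')\le\tfrac{35}{36}\cdot1.01\,|W'|\le0.99\,|W'|.$$
The interior of $W'$ is therefore a hole containing $W$, which proves (14).

Now combine (3), (13), (14), Lemma B.3, and the bound $\mu(E_\varepsilon)\le D/\varepsilon^2$. This gives
$$|B(a)|\le h(a)+C_{\sigma,\Lambda}\,D\,a^{-12/5-\sigma}.$$
By (3), we also have $|B(a)|\le C|E_a|\le C$. For any $a_0>0$, use the latter bound below $a_0$ and the former above it. Lemma B.2 yields
$$R\le\frac{CR}{\Lambda}+Ca_0^2+C_{\sigma,\Lambda}\,D\,a_0^{-2/5-\sigma}.$$
Choose $\Lambda$ in terms of $M$ so that the first term is at most $R/2$. If $D=0$, let $a_0\to0$. Otherwise take $a_0=D^{1/(12/5+\sigma)}$. In either case $R\le C_\sigma D^{2/(12/5+\sigma)}$, and so $D\ge c_{M,\sigma}R^{6/5+\sigma/2}$. Since $R\le1$, part (ii) follows. ∎

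## C PROOF OF THEOREM 5.1

Consider a U-statistic $U_n$ with a bounded symmetric kernel $\phi$ of degree five. Let $\phi_1(z)=E[\phi\mid Z_1=z]-E\phi$ and $\zeta=E\phi_1^2$. The variance formula of Hoeffding (1948b) implies
$$\operatorname{Var}U_n\le C\Big(\frac{\zeta}{n}+\frac{E\phi^2}{n^2}\Big),\tag{15}$$
with an absolute constant $C$.

**Lemma C.1.** *Under any distribution with continuous marginals, the kernel of $D_n$ has $\zeta\le2D$, and the kernel of $R_n$ has $\zeta\le3R$.*

*Proof.* For small $|t|$, the measure $(1+t\phi_1)\,dF$ is a distribution with continuous marginals. The derivative of $E\phi$ along this family at $t=0$ is $5\zeta$.

We bound the same derivative using the definitions in §2.1. By Cauchy–Schwarz, the derivatives of $F$, $F_X$ and $F_Y$ are at most $\sqrt\zeta$ in absolute value at every point. So the derivative $\dot u$ satisfies $|\dot u|\le3\sqrt\zeta$. Since $|u|\le1$, for the kernel of $D_n$ we get
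$$5\zeta=2\int u\,\dot u\,dF+\int u^2\phi_1\,dF\le7\sqrt{D\zeta}.$$
For the kernel of $R_n$ we get
$$5\zeta=\iint\Big(2u\,\dot u+u^2E[\phi_1\mid X=x]+u^2E[\phi_1\mid Y=y]\Big)dF_X\,dF_Y\le8\sqrt{R\zeta}.\qquad∎$$

By (15) and Lemma C.1,
$$\operatorname{Var}(nD_n)\le C(nD+1),\qquad\operatorname{Var}(nR_n)\le C(nR+1).$$
Write $D^{(n)}$ for Hoeffding's coefficient of $F^{(n)}$. By Chebyshev's inequality, $nD_n\to\infty$ in probability whenever $nD^{(n)}\to\infty$, and likewise for $R_n$. Since $D^{(n)}\ge0$, the sequence $nD_n$ is always bounded below in probability.

**Part (i).** If $nR^{(n)}\to\infty$, then both $nR_n$ and $nT_n=nD_n+2nR_n$ tend to infinity in probability. If $M<2$, then also $nD^{(n)}\to\infty$, by Theorem 4.1(i).

**Part (ii).** Choose $\sigma'>0$ with $(\frac56-\sigma)(\frac65+\sigma')<1$. Theorem 4.1(ii), applied with $\sigma'$, gives $nD^{(n)}\to\infty$.

**Part (iii).** The assumption says that $r_n^{-3/10}/n^{1/4}\to\infty$. So we can choose even integers $N=N(n)$ with
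$$N/n^{1/4}\to\infty\qquad\text{and}\qquad N^{10/3}r_n\to0 .$$
Let $F^{(n)}=F_N$. By Proposition 3.1, $R^{(n)}\ge r_n$ for large $n$, and $nD^{(n)}\to0$.

By $(\star)$, $F^{(n)}$ converges uniformly to the independent copula. Skorokhod's representation theorem gives random points $Z^{(n)}\sim F^{(n)}$ that converge almost surely to a uniform point $Z$ of the unit square. Take independent copies of this coupling. Let $D_n$ be computed from $Z_1^{(n)},\dots,Z_n^{(n)}$, and let $D_n^0$ be computed from $Z_1,\dots,Z_n$.

The difference $D_n-D_n^0$ is a U-statistic of the pairs $(Z_i^{(n)},Z_i)$. Its mean is $D^{(n)}$, and its kernel is
$$\phi\big(Z_1^{(n)},\dots,Z_5^{(n)}\big)-\phi\big(Z_1,\dots,Z_5\big),$$
where $\phi$ is Hoeffding's kernel. By Lemma C.1, the first projection of the second term vanishes, so the difference kernel has $\zeta\le2D^{(n)}$.

Almost surely, the two quintuples have the same rank pattern for all large $n$. The difference kernel is bounded, so its second moment tends to zero. By (15),
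$$E\big(nD_n-nD_n^0\big)^2\le\big(nD^{(n)}\big)^2+CnD^{(n)}+o(1)\;\longrightarrow\;0 .$$
Hence $nD_n$ has the same limit law as $nD_n^0$, which is the null limit. That law is continuous, so the rejection probability tends to $\alpha$. ∎
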